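\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Linear Convergence via Excess Sensitivity Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raj, Musco and Mackey proposed minimizing a sum of losses over $n$ data points in $\R^d$ by repeatedly subsampling the points according to their local sensitivity. Their convergence theorem needs strong convexity and a Lipschitz Hessian for every loss. Its rate degrades with the condition number, and it leaves an error proportional to the optimal value.

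We give a sampling method whose error bound halves every two passes over the data, for arbitrary convex losses of a linear predictor, with no residual error. Each pass samples $\tilde O(d(\cS+d))$ points, where $\cS$ is the total local sensitivity of the \emph{excess} losses on sublevel sets of the objective. The method does not need to know $\cS$. We bound $\cS$ independently of the target accuracy in several settings, including some where the individual losses are not smooth. For every problem of this form with bounded ordinary sensitivity, the sample size for relative error $\varepsilon$ drops from order $1/\varepsilon^2$ to order $1/\varepsilon$. A streaming lower bound shows that the product $d\cS$ is optimal, up to logarithmic factors, among methods with polylogarithmically many passes.
\end{abstract}

\section{Introduction}

Our subject is the following convex case of the problem studied by Raj, Musco and Mackey \cite{RMM}.

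\begin{definition}[Convex Finite Sum Problem]\label{def:fs}
Let $a_1,\dots,a_n\in\R^d$, let $f_1,\dots,f_n:\R\to\R^+$ and $\gamma:\R^d\to\R^+$ be convex, and let $\X\subset\R^d$ be compact and convex, with diameter $R>0$. The task is to minimize over $\X$
\[
F(x):=\sum_{i=1}^n g_i(x)+\gamma(x),\qquad g_i(x):=\tfrac1n f_i(a_i^Tx).
\]
We write $x^\star$ for a minimizer, $F^\star=F(x^\star)$, and $K_\tau=\{x\in\X:F(x)\le F^\star+\tau\}$.
\end{definition}

For an unconstrained problem, $\X$ can be any ball known to contain a minimizer. The data $(a_i,f_i)$ are read in passes, and only a small sample is kept. We count passes and sampled points. As in \cite{RMM}, convex problems defined by the sample are solved exactly.

\subsection{Subsampling via Local Sensitivity}

The sensitivity of $a_i$ is $\sup_{x\in\X}g_i(x)/F(x)$, and the total sensitivity $\cG$ is the sum of these numbers. Sampling $\tilde O(d\cG/\varepsilon^2)$ points in proportion to their sensitivities preserves $F$ within a factor $1\pm\varepsilon$ \cite{LS,FL,BFL}. Since $\cG$ is often large, \cite{RMM} rest the supremum on a small ball and move the ball as the optimization proceeds.

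Suppose that $F$ is $\mu$-strongly convex, and that $x\mapsto f_i(a_i^Tx)$ has a $C_i$-Lipschitz Hessian. Put $C=\frac1n\sum_iC_i$. The main theorem of \cite[Theorem 16]{RMM} gives
\begin{equation}\label{eq:old}
F(x_{k+1})-F^\star\le(1+2\varepsilon)\frac{2\lambda}{2\lambda+\mu}\big(F(x_k)-F^\star\big)+2\varepsilon F^\star,
\end{equation}
with $\lambda$ of order up to $\mu+\sqrt{C\norm{\nabla F(x_k)}}$ and sampling accuracy $\varepsilon=O(\mu/\lambda)$. For $\kappa=1+C\norm{\nabla F(x_0)}/\mu^2$, this means about $\sqrt\kappa$ iterations to halve the error, with up to $\tilde O(d^2\kappa)$ samples in each.

\subsubsection{Barriers to High Accuracy}

\begin{enumerate}
\item \textbf{Error floor:} The sampling error is proportional to $F$, and it does not shrink with $F-F^\star$. This produces the last term of \eqref{eq:old}.
\item \textbf{Slow progress:} The ball must be small enough for a Taylor expansion to be accurate, which forces short steps.
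\item \textbf{Regularity:} Every loss must be smooth. The hinge and absolute losses are excluded even when their sum is very well behaved.
\end{enumerate}

\subsection{Our Approach: Excess Sensitivity}

By the optimality conditions there are $\beta_i\in\partial f_i(a_i^Tx^\star)$ such that $x^\star$ minimizes $\gamma(x)+\frac1n\sum_i\beta_ia_i^Tx$ over $\X$. Fix any such choice, and define the \emph{excess losses}
\[
e_i(x)=g_i(x)-g_i(x^\star)-\tfrac1n\beta_ia_i^T(x-x^\star),\qquad e(x)=\sum_ie_i(x).
\]
Then $e_i\ge0$ everywhere, and $e\le F-F^\star$ on $\X$.

\begin{definition}[Excess Sensitivity]\label{def:es}
The excess sensitivity of $a_i$ at level $\tau>0$, and the total down to accuracy $\epsilon$, are
\[
\sigma_i(\tau)=\frac1\tau\max_{x\in K_\tau}e_i(x)\in[0,1],\qquad
\cS_\epsilon=\sup_{\tau\ge\epsilon}\sum_{i=1}^n\sigma_i(\tau).
\]
\end{definition}

These scores are unchanged by an invertible linear change of variables. They depend on $x^\star$, so they are not available to an algorithm. Our main result, Theorem~\ref{thm:main}, shows that they nevertheless control the cost of finding $x^\star$. Given $U\ge\max_\X F$, after $2k$ passes we have
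\[
F(x_k)-F^\star\le 2U\cdot2^{-k},
\]
using $\tilde O(d(\cS_\epsilon+d))$ samples per pass until the error reaches $\epsilon$.

Table~\ref{tab} lists some consequences. The first row has the hypotheses of \eqref{eq:old}. There the $\sqrt\kappa$ iterations per halving become one, the floor disappears, and the sample size falls from $\tilde O(d^2\kappa)$ to $\tilde O(d^2+d\kappa)$. The other rows lie outside those hypotheses. Extending the theory beyond strong convexity was posed as a question in \cite{RMM}.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Assumption (see Section~\ref{sec:bounds}) & Samples per pass\\
\midrule
Strong convexity, each loss has a Lipschitz Hessian & $d^2+dCR/\mu$\\
Strong convexity, only the sum has an $L$-Lipschitz Hessian & $d^2+d^{5/2}LR/\mu$\\
The sum has symmetric growth of degree $p$ around $x^\star$ & $\Gamma d^{p+1}$\\
Absolute loss, random responses with density ratio $\Gamma$ & $\Gamma d^4$\\
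Total sensitivity $\cG$, relative error $\varepsilon$ & $d(\cG+d)/\varepsilon$\\
$G$-Lipschitz losses, additive error $\epsilon$ & $d^2+dGR/\epsilon$\\
\bottomrule
\end{tabular}
\caption{Sample sizes up to logarithmic factors. In every row, additive error $\epsilon$ takes $O(\log(2U/\epsilon))$ passes.}\label{tab}
\end{table}

\subsection{Related Work}

The closest result that we know is due to Jambulapati, Lee, Liu and Sidford \cite{JLLS}. They reach high accuracy by sparsifying Bregman divergences within the iterative refinement scheme of \cite{AKPS}. They require the divergence of each loss, at every base point, to be approximately symmetric and to grow polynomially with exponent greater than one. The third row of Table~\ref{tab} imposes a condition only on the sum, only at $x^\star$, and permits linear growth. On their class, their sample sizes and running times are better than ours.

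Variance reduction \cite{JZ} also removes the error floor. Its tradeoff between passes and samples is studied in \cite{JKSW}. Near-optimal second-order versions were recently obtained under average smoothness \cite{TK} and individual smoothness \cite{ZCLZ}. Their oracle bounds are dimension-free and can be better than ours when the components are very smooth. They grow polynomially with the smoothness constants of the components, which do not enter Theorem~\ref{thm:main}. Sharper one-shot sampling bounds are known for particular losses \cite{MO,AMOP}, and these retain the factor $1/\varepsilon^2$.

Without smoothness, polynomial memory in $d$ and $\log n$ suffices to solve linear programs in $O(d\log n)$ passes by Clarkson's method \cite{Cl,AKZ}, and in $\tilde O(\sqrt d)$ passes by an interior point method \cite{LSZZZ}. Our number of passes does not involve $d$, at the price of a sample size that depends on the instance. For the absolute loss on random data, Portnoy and Koenker \cite{PK} reduce to subproblems whose size grows like $n^{2/3}$. Ours grow polylogarithmically in $n$.

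We borrow several ideas. Subtracting affine functions before sampling comes from variance reduction and iterative refinement. Maintaining a level set with a lower model comes from bundle methods \cite{LNN}. We also use barycentric spanners \cite{AK} and softmax smoothing \cite{Ne}. The lower bound adapts the round elimination argument for pointer chasing \cite{NW}. The new algorithmic step uses two samples to improve the affine lower bounds of all $n$ losses at once.

\subsection{Road Map}

Section~\ref{sec:bounds} bounds the excess sensitivity. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:conv} states its guarantee, and Section~\ref{sec:lb} gives the lower bound. All proofs are in the appendix.

\section{Bounds on the Excess Sensitivity}\label{sec:bounds}

We use the following standard device throughout.

\begin{definition}[Spanner]\label{def:span}
A spanner of a compact convex set $K\subset\R^d$ is a list $z_1,\dots,z_D\in K$, with $D\le d+1$, such that each point of $K$ is an affine combination of the $z_j$ with coefficients in $[-2,2]$. For an affine function $\psi$, put $\norm\psi_K=2\sum_j|\psi(z_j)|$. Thus $\max_K|\psi|\le\norm\psi_K$.
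\end{definition}

By Cramer's rule, the vertices of a simplex of largest volume in $K$, measured in its affine hull, form a spanner. The factor $2$ allows a spanner to be found by linear optimization over $K$ \cite{AK}.

\subsection{Smooth Objectives}

The first bound below is the counterpart of \cite[Theorems 9 and 10]{RMM}. Its proof bounds each score by a leverage score plus a cubic remainder. The second bound drops their componentwise assumption.

\begin{theorem}[Sensitivity under Smoothness]\label{thm:smooth}
Suppose $F(x)-F^\star\ge\frac\mu2\norm{x-x^\star}^2$ on $\X$. For every $\epsilon>0$:
\begin{enumerate}
\item[(a)] If each $x\mapsto f_i(a_i^Tx)$ has a $C_i$-Lipschitz Hessian, then $\cS_\epsilon\le d+2CR/\mu$.
\item[(b)] If $\sum_ig_i$ has an $L$-Lipschitz Hessian on $\R^d$, then $\cS_\epsilon=O(d+d^{3/2}LR/\mu)$.
\end{enumerate}
\end{theorem}

\subsection{Objectives without Smoothness or Strong Convexity}

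\begin{theorem}[Sensitivity without Smoothness]\label{thm:rough}
The following bounds hold.
\begin{enumerate}
\item[(a)] Let $\Gamma,p\ge1$. If $e(x^\star+tz)\le\Gamma|t|^pe(x^\star+z)$ for all $z\in\R^d$ and $|t|\ge1$, then $\cS_\epsilon\le2\Gamma d^p$ for all $\epsilon>0$.
\item[(b)] Let $f_i(t)=|t-b_i|$, where the pairs $(a_i,b_i)$ are i.i.d. Suppose that, for some function $c(a)>0$, the conditional density of $b$ given $a$ is at most $\Gamma c(a)$ everywhere and at least $c(a)$ on the interval $a^T\X$. With probability $1-\delta$, for all $\epsilon>0$,
\[
\cS_\epsilon=O\big(\Gamma d^2(d\log(2n)+\log(1/\delta))\big).
\]
\item[(c)] If $F^\star>0$, then $\cS_{\varepsilon F^\star}\le(\cG+4d+4)(1+1/\varepsilon)$.
\item[(d)] If the functions $x\mapsto f_i(a_i^Tx)$ have Lipschitz constants with mean $G$, then $\cS_\epsilon\le2GR/\epsilon$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{ap:bounds}.

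\section{Optimization via Excess Sensitivity Sampling}\label{sec:alg}

\subsection{Replacing the Unknown Optimum}

A \emph{minorant} of $g_i$ is an affine function $\ell_i$ of $a_i^Tx$ with $\ell_i\le g_i$ on $\R^d$. Given minorants, we write
\[
\phi_i=g_i-\ell_i\ge0,\qquad\Lambda=\gamma+\sum_i\ell_i,\qquad\text{so that}\qquad F=\Lambda+\sum_i\phi_i .
\]
One pass computes $\Lambda$, which takes $d+1$ numbers to store. Only the residuals $\phi_i$ need to be sampled.

\begin{definition}[Valid State]\label{def:valid}
A compact convex set $K$ and minorants $\ell_1,\dots,\ell_n$ are \emph{valid at level $\tau$} if
\[
K_{\tau/2}\subseteq K\subseteq K_\tau\qquad\text{and}\qquad\Lambda\ge F^\star-\tau\ \text{ on }K.
\]
\end{definition}

A valid state provides computable scores with nearly the same total as the excess sensitivities.

\begin{lemma}\label{lem:scores}
In a valid state at level $\tau\ge\epsilon$, we have $\sum_i\phi_i\le2\tau$ on $K$. The scores $s_i=\max_K\phi_i$ satisfy $\sum_is_i\le(\cS_\epsilon+6(d+1))\tau$.
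\end{lemma}

For nonnegative scores $b_1,\dots,b_n$, the procedure $\textsc{Sample}(b)$ keeps each point independently with probability $p_i=\min\{1,Mb_i/\tau\}$. It assigns weight $1/p_i$ to kept points and weight $0$ to the others. The parameter $M$ will be $\tilde O(d)$.

\subsection{Algorithmic Intuition}

Sampling by the scores $s_i$ gives a function $\hat F$ within a small multiple of $\tau$ of $F$ on $K$. This is enough to shrink $K$. The harder task is to raise $\Lambda$, which requires new minorants for the unsampled points too.

It is natural to take tangents at a minimizer $u$ of $\hat F$. However, a tangent to $\phi_i$ can be far below $-s_i$ on part of $K$, so the sample does not control the sum of the tangents. We therefore begin with their positive parts. Let $\psi_i^-$ and $\psi_i^+$ be the tangents to $\phi_i$ at $u$ given by its left and right derivatives in $a_i^Tx$, and put
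\begin{equation}\label{eq:h}
h_i^u=\max\{0,\psi_i^-,\psi_i^+\},\qquad t_i=\max\{\norm{\psi_i^-}_K,\norm{\psi_i^+}_K\}.
\end{equation}
Since $0\le h_i^u\le\phi_i$, the first sample does control these functions. If $u$ is kept slightly away from the boundary of $K$, then $\sum_it_i=O(d\tau)$. We can thus afford a second sample with scores $t_i$, which controls the negative parts as well.

The second sample is used to choose a mixture of $0$, $\psi_i^-$ and $\psi_i^+$ for every $i$. We make all these mixtures depend on one point $v\in K$. With $\rho=1/(2500D)$, define
\begin{equation}\label{eq:soft}
\tilde h_i=\rho t_i\log\Big(1+\sum_\pm\exp\frac{\psi_i^\pm}{\rho t_i}\Big),\qquad
\chi_i^v(x)=\frac{\sum_\pm\exp\big(\psi_i^\pm(v)/(\rho t_i)\big)\,\psi_i^\pm(x)}{1+\sum_\pm\exp\big(\psi_i^\pm(v)/(\rho t_i)\big)} .
\end{equation}
Both are set to zero if $t_i=0$. The function $\chi_i^v$ is a convex combination of affine functions below $\phi_i$. Hence $\ell_i+\chi_i^v$ is again a minorant of $g_i$.

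\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{input} $U\ge\max_\X F$, number of iterations $T$, sampling parameter $M$.
\STATE $\tau\gets2U$, $K\gets\X$, and $\ell_i\gets0$ for all $i$.
\FOR{$k=1,\dots,T$}
\STATE Find a spanner $z_1,\dots,z_D$ of $K$, with mean $\bar z$. Put $K^\circ=0.9K+0.1\bar z$.
\STATE \emph{First pass:} compute $\Lambda$, and draw $w\gets\textsc{Sample}(s)$.
\STATE Put $\hat F=\Lambda+\sum_iw_i\phi_i$, and choose $u\in\argmin_{K^\circ}\hat F$.
\STATE \emph{Second pass:} draw $w'\gets\textsc{Sample}(t)$, with $t_i$ from \eqref{eq:h}.
\STATE Choose $v\in\argmin_K\big(\Lambda+\sum_iw_i'\tilde h_i\big)$.
\STATE $\ell_i\gets\ell_i+\chi_i^v$ for all $i$ (implicitly).
\STATE $K\gets\{x\in\X:\hat F(x)\le\min_K\hat F+3\tau/8\}$ and $\tau\gets\tau/2$.
\STATE Let $x_k$ be any point of $K$.
\ENDFOR
\STATE \textbf{output} $x_T$.
\end{algorithmic}
\caption{Level Set Method with Excess Sensitivity Sampling}\label{alg}
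\end{algorithm}

The individual minorants are never stored. When $(a_i,f_i)$ is read, $\ell_i$ is rebuilt from the earlier spanners and points $u,v$. The score $s_i$ is attained at an endpoint of the interval $a_i^TK$. It therefore costs two linear optimizations over $K$, and $K$ is described by $\X$ and the latest $\hat F$.

\section{Convergence Analysis for Convex Functions}\label{sec:conv}

\begin{lemma}[One Iteration]\label{lem:step}
There is an absolute constant $c_0$ with the following property. Suppose that an iteration starts in a valid state at level $\tau\ge\epsilon$, and that $M\ge c_0(d\log(2nd)+\log(1/\delta'))$. With probability at least $1-\delta'$, it samples at most $2M(\cS_\epsilon+50(d+1))$ points and ends in a valid state at level $\tau/2$. This remains true if the computed $\Lambda$ has an affine error of size at most $\tau/100$ on $K$.
\end{lemma}

\begin{theorem}[Main Theorem]\label{thm:main}
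Consider any problem as in Definition~\ref{def:fs}. Let $U\ge\max_\X F$, $0<\epsilon\le U$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg} with
\[
T=\lceil\log_2(2U/\epsilon)\rceil,\qquad M=c_0\big(d\log(2nd)+\log(T/\delta)\big).
\]
It makes $2T$ passes. With probability at least $1-\delta$, every iteration samples
\[
O\Big((\cS_\epsilon+d)\big(d\log(2nd)+\log(T/\delta)\big)\Big)
\]
points, and $F(x_k)-F^\star\le2U\cdot2^{-k}$ for all $k\le T$. In particular $F(x_T)-F^\star\le\epsilon$.
\end{theorem}

The proofs are in Appendices~\ref{ap:scores} and~\ref{ap:conv}. Table~\ref{tab} follows by substituting the bounds of Section~\ref{sec:bounds}.

\paragraph{On Relative Error:} The value of $F^\star>0$ need not be known. The proof shows that the number $y=\min_K\hat F$ from line 10 is within the updated $\tau$ of $F^\star$. For $\varepsilon\le1$, stop when $\tau\le\varepsilon(y-\tau)$. This guarantees $F(x_k)\le(1+\varepsilon)F^\star$, and it happens at the latest when $\tau\le\varepsilon F^\star/3$.

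\section{A Lower Bound for Multi-Pass Methods}\label{sec:lb}

The sample size in Theorem~\ref{thm:main} is the product of a dimension and a total sensitivity. No method with few passes can avoid this product, whether or not it is based on sampling.

\begin{theorem}\label{thm:lb}
For all integers $P,B\ge1$ and $N\ge2$, there is a family of hinge loss problems on $\X=[-1,1]^d$ with
\[
d=\Theta(BP^3\log N),\qquad n=B(P+1)N,\qquad U=2,
\]
that has the following properties for $S=300(P+1)N$ and $\epsilon=1/S$. Every problem has $\cS_\epsilon\le S$, and every data point is specified by $O(\log n)$ bits. Any randomized $P$-pass streaming algorithm that finds an $\epsilon$-minimizer with probability at least $2/3$ needs
\[
\Omega\Big(\frac{dS}{P^8\log N}\Big)
\]
bits of memory.
\end{theorem}

On this family, the state of Algorithm~\ref{alg} is determined by its samples and by the values of $\sum_i\ell_i$ at the spanner points. By the last sentence of Lemma~\ref{lem:step}, each value needs only $O(\log(ndU/\epsilon))$ bits. The algorithm therefore uses $O(\log n)$ passes and $\tilde O(d(S+d))$ bits. The two bounds match up to logarithmic factors for $S\ge d$ and polylogarithmically many passes.

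The rate $1/\varepsilon$ for relative error is also optimal. Adding the constant $\epsilon/\varepsilon$ to $\gamma$ turns additive error $\epsilon$ into relative error $\varepsilon$, and gives $\cG\le\varepsilon S$, since every $g_i$ in the family is at most $1/n$ on $\X$. The lower bound then reads $\tilde\Omega(d\cG/\varepsilon)$. Theorem~\ref{thm:lb} is proved in Appendix~\ref{ap:lb}.

\section{Conclusion}

Local sensitivity, measured on the excess losses, is enough for linear convergence at a universal rate. Smoothness, strong convexity and growth conditions serve only to bound it, and the resulting sample size is optimal in the worst case when $\cS_\epsilon\ge d$.

Several questions remain. We have not optimized arithmetic cost, and it would be useful to compute the scores in time nearly linear in the input. We do not know whether the additive $d^2$ is needed. Finally, $\cS_\epsilon$ can be of order $n$, and the best tradeoff between samples and passes below the threshold $d\cS_\epsilon$ is not settled here.

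\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Bounds on the Excess Sensitivity}\label{ap:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fix $\tau$ and put $r=\min\{R,\sqrt{2\tau/\mu}\}$. Every $x^\star+z\in K_\tau$ has $\norm z\le r$, and $r^3/\tau\le2R/\mu$.

(a) Let $c_i\ge0$ be the minimum of $f_i''(a_i^Tx)/n$ over $\norm{x-x^\star}\le r$. The Hessian of $g_i$ varies by at most $2C_ir/n$ on this ball. So for $\norm z\le r$,
\[
\tfrac12c_i(a_i^Tz)^2\le e_i(x^\star+z)\le\tfrac12c_i(a_i^Tz)^2+C_ir^3/n.
\]
Let $l_i$ be the $i$th leverage score of the matrix with rows $\sqrt{c_j}\,a_j^T$. Then $\sum_il_i\le d$ and $c_i(a_i^Tz)^2\le l_i\sum_jc_j(a_j^Tz)^2$. On $K_\tau$ the last sum is at most $2\tau$, by the left inequality. Hence $\sigma_i(\tau)\le l_i+C_ir^3/(n\tau)$, and we sum over $i$.

(b) Let $H$ be the Hessian of $\sum_ig_i$ at $x^\star$. For all $z$,
\[
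\big|e(x^\star+z)-\tfrac12z^THz\big|\le L\norm z^3/6 .
\]
Put $\tau'=\tau+Lr^3$ and $Q=H/(2\tau')+I/r^2$. If $x^\star+z\in K_\tau$, then $z^TQz\le2$, so $|a_i^Tz|\le(2a_i^TQ^{-1}a_i)^{1/2}$.

Let $\xi\sim\mathcal N(0,2Q^{-1})$. The last bound is the standard deviation of $a_i^T\xi$. Thus, with probability at least $1/7$, the number $a_i^Tz$ lies between $0$ and $a_i^T\xi$. As $e_i(x^\star+z)$ is a nonnegative convex function of $a_i^Tz$ that vanishes at $0$, we get $\max_{K_\tau}e_i\le7\,\E e_i(x^\star+\xi)$. Therefore
\[
\tau\sum_i\sigma_i(\tau)\le7\Big(\operatorname{tr}(HQ^{-1})+\frac L6\E\norm\xi^3\Big)=O\big(d\tau'+Lr^3d^{3/2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Fix $\tau$. From $K_\tau-x^\star$ choose a basis of its linear span with largest absolute determinant. Pad it with zero vectors to a list $y_1,\dots,y_d$. By Cramer's rule, each $z\in K_\tau-x^\star$ equals $\sum_j\alpha_jy_j$ with $|\alpha_j|\le1$. Writing $z$ as the mean of the vectors $d\alpha_jy_j$ and using convexity gives
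\begin{equation}\label{eq:probe}
\max_{K_\tau}e_i\le\frac1d\sum_{j=1}^d\sum_\pm e_i(x^\star\pm dy_j).
\end{equation}

(a) Sum \eqref{eq:probe} over $i$, and use $e(x^\star\pm dy_j)\le\Gamma d^p\tau$.

(b) Let $r_{x,z}(a,b)=\frac2n|a^T(x+z)-b|$ if $b$ is strictly between $a^Tx$ and $a^T(x+z)$, and let it be zero otherwise. If $b_i\ne a_i^Tx^\star$, then $e_i(x^\star+z)=r_{x^\star,z}(a_i,b_i)$. Almost surely no $x$ satisfies $d+1$ of the equations $a_i^Tx=b_i$, so at most $d$ indices are exceptions. Define
\[
W(x,z,s)=\sum_i\min\{1,r_{x,z}(a_i,b_i)/s\},
\]
and let $\overline W(x,z,s)$ be its expectation for fixed arguments. By \eqref{eq:probe} and $\sigma_i\le1$,
\[
\sum_i\sigma_i(\tau)\le d+\sum_{j,\pm}W(x^\star,\pm dy_j,d\tau),\qquad\text{while}\qquad W(x^\star,y_j,\tau)\le1.
\]

Each set $\{r_{x,z}>s\}$ is a union of two intersections of two halfspaces in $\R^{d+1}$. These sets have VC dimension $O(d)$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} give $V=O(d\log(2n)+\log(1/\delta))$ such that the following holds with probability $1-\delta$: for all these sets, the sample count and the expected count are each at most twice the other plus $V$. Averaging over the threshold gives $W\le2\overline W+V$ and $\overline W\le2W+V$ for all arguments.

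If $x,x+z\in\X$, the density assumption gives $\overline W(x,\pm dz,d\tau)\le\Gamma d\,\overline W(x,z,\tau)$, because
\[
\int_0^{d|a^Tz|}\min\Big\{1,\frac{2s}{nd\tau}\Big\}\,\mathrm ds=d\int_0^{|a^Tz|}\min\Big\{1,\frac{2s}{n\tau}\Big\}\,\mathrm ds .
\]
Hence $\sum_i\sigma_i(\tau)\le d+2d\big(2\Gamma d(2+V)+V\big)$.

(c) The function $g_i-e_i$ is affine, and $\sum_i|g_i-e_i|\le F^\star+2\tau$ on $K_\tau$. A spanner of $K_\tau$ therefore gives $\sum_i\max_{K_\tau}|g_i-e_i|\le2(d+1)(F^\star+2\tau)$. Also $\sum_i\max_{K_\tau}g_i\le\cG(F^\star+\tau)$. Add these bounds and divide by $\tau\ge\varepsilon F^\star$.

(d) If $G_i$ is the $i$th Lipschitz constant, then $e_i\le2G_iR/n$ on $\X$.
\end{proof}

\section{Scores and Uniform Approximation}\label{ap:scores}

In this appendix we fix a valid state at level $\tau\ge\epsilon$ and a spanner of $K$. We put $\eta=1/100$.

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
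On $K$ we have $\sum_i\phi_i=F-\Lambda\le2\tau$ and $\sum_ie_i\le\tau$. Each $\phi_i-e_i$ is affine, and $\sum_i|\phi_i-e_i|\le3\tau$ at each spanner point. Thus
\[
\sum_is_i\le\sum_i\max_Ke_i+\sum_i\norm{\phi_i-e_i}_K\le\cS_\epsilon\tau+6D\tau.\qedhere
\]
\end{proof}

\begin{lemma}[Size of the Tangents]\label{lem:tan}
For every $u\in K^\circ$, the scores in \eqref{eq:h} satisfy $t_i\le22Ds_i$ and $\sum_it_i\le44D\tau$.
\end{lemma}

\begin{proof}
Write $u=0.9u'+0.1\bar z$ with $u'\in K$, and let $\psi$ be either tangent to $\phi_i$ at $u$. Since $\psi(u)\ge0$ and $\psi\le\phi_i$, we have $-\psi(\bar z)\le9\phi_i(u')$. The identity $|y|=2\max\{y,0\}-y$ gives
\[
\norm\psi_K=4\sum_j\max\{\psi(z_j),0\}-2D\psi(\bar z)\le4\sum_j\phi_i(z_j)+18D\phi_i(u').
\]
The right side is at most $22Ds_i$. Its sum over $i$ is at most $44D\tau$ by Lemma~\ref{lem:scores}.
\end{proof}

For $\mathcal Y\subseteq\prod_i[-b_i,b_i]$, a \emph{net} is a subset $\mathcal N\subseteq\mathcal Y$ such that each $y\in\mathcal Y$ has some $y'\in\mathcal N$ with $|y_i-y_i'|\le b_i/n$ for all $i$.

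\begin{lemma}[Sampling]\label{lem:sample}
Let $\mathcal N$ be a net for $\mathcal Y$, let $M\ge4/\eta$, and draw $w\gets\textsc{Sample}(b)$. With probability at least $1-2|\mathcal N|\exp(-\eta^2M/10)$,
\[
\Big|\sum_i(w_i-1)y_i\Big|\le\eta\Big(\tau+\sum_i|y_i|\Big)\qquad\text{for all }y\in\mathcal Y.
\]
\end{lemma}

\begin{proof}
Only indices with $0<p_i<1$ contribute to the left side, so we restrict all sums to them. For these indices $b_i\le\tau/M$ and $|w_i-1|b_i\le\tau/M$.

Fix $y'\in\mathcal N$ and put $Y=\tau+\sum_i|y_i'|$. The variables $(w_i-1)y_i'$ are independent, centered and bounded by $\tau/M$. Their total variance is at most $\tau Y/M$. By Bernstein's inequality and $Y\ge\tau$, their sum exceeds $\eta Y/2$ in absolute value with probability at most $2\exp(-\eta^2M/10)$. Take a union bound over $\mathcal N$.

Passing from $y'$ to $y$ changes both $\sum_i(w_i-1)y_i$ and $\sum_i|y_i|$ by at most $\tau/M$. The claim follows since $(1+\eta/2)/M\le\eta/2$.
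\end{proof}

\begin{lemma}[Nets]\label{lem:nets}
Each of the following families has a net of size $(2nd)^{O(d)}$:
\begin{enumerate}
\item[(i)] the vectors $(\phi_i(z))_i$ for $z\in K$, with $b=s$;
\item[(ii)] the vectors $(h_i^u(z))_i$ for $u\in K^\circ$ and $z\in K$, with $b=s$;
\item[(iii)] for a fixed $u\in K^\circ$, the vectors $(\chi_i^v(z))_i$ for $v,z\in K$, with $b=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates are bounded by $b_i$, since $0\le h_i^u\le\phi_i\le s_i$ and $|\chi_i^v|\le t_i$ on $K$.

For each $i$ we will mark $O(nd)$ real numbers. Call $x$ and $x'$ equivalent if $a_i^Tx-m$ and $a_i^Tx'-m$ have the same sign in $\{-,0,+\}$ for every $i$ and every mark $m$ of $i$. An arrangement of $J$ hyperplanes in $\R^d$ has at most $(2J+1)^d$ sign patterns, so there are $(2nd)^{O(d)}$ classes. We choose the marks so that replacing the parameters by equivalent ones changes coordinate $i$ by at most $b_i/n$. One representative from each class, or pair of classes, then gives a net.

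Let $\omega_i$ be the length of the interval $I_i=a_i^TK$. If $\omega_i=0$ or $b_i=0$, coordinate $i$ is constant and needs no marks. Otherwise, view $\phi_i$ and its tangents as functions of the real variable $a_i^Tx$.

(i) Mark the endpoints of the nonempty intervals $\{y\in I_i:\phi_i(y)\le js_i/n\}$, for $j=0,\dots,n$.

(ii) By Lemma~\ref{lem:tan}, every tangent in question has slope at most $44Ds_i/\omega_i$ in absolute value. Mark a grid in $I_i$ with spacing $\omega_i/(88Dn)$. Replacing $z$ by an equivalent point then changes $h_i^u(z)$ by at most $s_i/(2n)$.

For each integer $j$ with $|j|\le88Dn$, also mark the infimum, if it is finite, of the points where the right derivative of $\phi_i$ is at least $js_i/(2n\omega_i)$. Let $u,u'\in K^\circ$ be equivalent. If $a_i^Tu=a_i^Tu'$, their tangents coincide. Otherwise the two numbers lie in an open interval without marks. By monotonicity of the derivative, the slopes of their tangents then differ by at most $s_i/(2n\omega_i)$. Two tangents to a convex function at points of $I_i$ agree somewhere in $I_i$. So they differ by at most $s_i/(2n)$ on $I_i$, and the same holds for $h_i^u$ and $h_i^{u'}$.

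(iii) The functions $\psi_i^\pm/t_i$ are bounded by $1$ on $I_i$, so their slopes are at most $2/\omega_i$ in absolute value. The softmax map is Lipschitz with an absolute constant, and $1/\rho=O(d)$. Hence $\chi_i^v(z)/t_i$ is $O(d/\omega_i)$-Lipschitz in $(a_i^Tv,a_i^Tz)\in I_i^2$. A uniform grid of $O(nd)$ marks suffices.
\end{proof}

\section{Convergence Analysis}\label{ap:conv}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\tilde\Lambda$ be the computed version of $\Lambda$, used in lines 6 and 8. It is convex, and $|\tilde\Lambda-\Lambda|\le\eta\tau$ on $K$.

\emph{The good event.} Apply Lemma~\ref{lem:sample} to families (i) and (ii) with the first sample. Then condition on that sample, which fixes $u$, and apply it to family (iii) with the second sample. Recall that $\sum_ih_i^u\le\sum_i\phi_i\le2\tau$ on $K$. For large enough $c_0$, with probability at least $1-\delta'/2$, all $z\in K$ satisfy
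\begin{align}
|\hat F(z)-F(z)|&\le4\eta\tau,\label{eq:a}\\
\Big|\sum_i(w_i-1)h_i^u(z)\Big|&\le3\eta\tau,\label{eq:b}\\
\Big|\sum_i(w_i'-1)\chi_i^v(z)\Big|&\le\eta\Big(\tau+\sum_i|\chi_i^v(z)|\Big).\label{eq:c}
\end{align}
Family (ii) ranges over all $u$ and family (iii) over all $v$. So these bounds hold for the points that the algorithm chooses.

By Lemmas~\ref{lem:scores} and~\ref{lem:tan}, the expected sample sizes are at most $M(\cS_\epsilon+6(d+1))$ and $44M(d+1)$. By Chernoff's inequality, each size exceeds twice its bound with probability at most $\exp(-2M)\le\delta'/4$. The rest of the proof is deterministic.

\emph{The new set.} Let $K'$ be the set formed in line 10, and let $y=\min_K\hat F$. Since $x^\star\in K$, \eqref{eq:a} gives $|y-F^\star|\le0.04\tau$. If $x\in K_{\tau/4}\subseteq K$, then $\hat F(x)\le y+0.33\tau$. Thus $K_{\tau/4}\subseteq K'$. In the other direction,
\begin{equation}\label{eq:in}
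F(x)-F^\star\le(0.375+0.08)\tau<\tau/2\qquad\text{for }x\in K\cap K'.
\end{equation}
Suppose some $x\in K'$ had $F(x)-F^\star>\tau/2$. The segment from $x^\star$ to $x$ lies in the convex set $K'$, and it contains a point with $F-F^\star=\tau/2$. That point is in $K_{\tau/2}\subseteq K$, contradicting \eqref{eq:in}. Hence
\[
K_{\tau/4}\subseteq K'\subseteq K_{\tau/2}\subseteq K.
\]

\emph{The intermediate model.} Put $H=\Lambda+\sum_ih_i^u$. This function is convex and at most $F$. In terms of directional derivatives,
\[
\max_\pm\psi_i^\pm(z)=\phi_i(u)+\phi_i'(u;z-u).
\]
For $z\in K^\circ$, convexity of $\tilde\Lambda$ and optimality of $u$ therefore give
\[
\tilde\Lambda(z)+\sum_iw_ih_i^u(z)\ge\hat F(u)+\hat F'(u;z-u)\ge\hat F(u)\ge F^\star-4\eta\tau .
\]
With \eqref{eq:b}, this shows $H\ge F^\star-8\eta\tau$ on $K^\circ$. For any $z\in K$ we have $0.9z+0.1\bar z\in K^\circ$, and $H(\bar z)\le F^\star+\tau$. By convexity, $-0.08\tau\le0.9(H(z)-F^\star)+0.1\tau$. Thus
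\begin{equation}\label{eq:H}
H\ge F^\star-0.2\tau\qquad\text{on }K.
\end{equation}

\emph{The new minorants.} Put $\Lambda_{\rm new}=\Lambda+\sum_i\chi_i^v$ and $\Delta=F^\star-\Lambda_{\rm new}$. It remains to prove $\Delta\le\tau/2$ on $K$.

We first bound $\Delta(v)$. The difference $\tilde h_i(v)-\chi_i^v(v)$ equals $\rho t_i$ times the entropy of the three softmax weights. Also $\tilde h_i\ge h_i^u$ on $K$. So $\chi_i^v(v)\ge h_i^u(v)-\rho t_i\log3$. By \eqref{eq:H} and Lemma~\ref{lem:tan},
\[
\Delta(v)\le0.2\tau+\frac{44\log3}{2500}\,\tau\le0.22\tau .
\]

We now pass from $v$ to any $z\in K$. Since $\phi_i\ge0$ and $\chi_i^v\le\phi_i$, we have $|\chi_i^v|\le\phi_i+(\phi_i-\chi_i^v)$. Summing over $i$ gives
\[
\sum_i|\chi_i^v(z)|\le2\tau+F(z)-\Lambda_{\rm new}(z)\le3\tau+\Delta(z).
\]
Let $\hat\Lambda=\tilde\Lambda+\sum_iw_i'\chi_i^v$. By \eqref{eq:c},
\begin{equation}\label{eq:self}
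|\hat\Lambda(z)-\Lambda_{\rm new}(z)|\le\eta\big(5\tau+\Delta(z)\big)\qquad\text{for }z\in K.
\end{equation}
The affine function $\chi_i^v$ has gradient $\nabla\tilde h_i(v)$. So $\hat\Lambda$ has the same directional derivatives at $v$ as the objective in line 8, and $v$ minimizes the convex function $\hat\Lambda$ over $K$. Applying \eqref{eq:self} to both sides of $\hat\Lambda(z)\ge\hat\Lambda(v)$ yields
\[
(1-\eta)\Delta(z)\le(1+\eta)\Delta(v)+10\eta\tau\le0.3222\,\tau .
\]
Hence $\Delta<\tau/2$ on $K\supseteq K'$, and the new state is valid at level $\tau/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The losses are nonnegative, so $\ell_i=0$ is a minorant. Also $K_U=K_{2U}=\X$ and $\gamma\ge0\ge F^\star-2U$. The initial state is thus valid at level $2U$. Iteration $k\le T$ starts at level $2U\cdot2^{-(k-1)}>\epsilon$. Apply Lemma~\ref{lem:step} with $\delta'=\delta/T$, conditionally on the past, and take a union bound. After iteration $k$, the set $K$ is contained in $K_{2U\cdot2^{-k}}$.
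\end{proof}

\section{Lower Bound for Multi-Pass Methods}\label{ap:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{The instances.} Put $k=P+1$. By Hoeffding's inequality, for some $b=\Theta(k^2\log N)$ there are $c_1,\dots,c_N\in\{\pm1\}^b$ with $|c_\alpha^Tc_{\alpha'}|\le b/(8k)$ whenever $\alpha\ne\alpha'$. Define
\[
q(y,\alpha)=\tfrac12\big(1-c_\alpha^Ty/b\big).
\]
On the cube, $q(y,\alpha)=\norm{y-c_\alpha}_1/(2b)\in[0,1]$. For $\alpha\ne\alpha'$, the value $q(c_{\alpha'},\alpha)$ is within $1/(16k)$ of $1/2$.

The variable $x$ has blocks $x_{r,j}\in[-1,1]^b$ for $r\in[B]$ and $0\le j\le k$. An instance is given by maps $\pi_{r,j}:[N]\to[N]$ for $r\in[B]$ and $j\in[k]$. For each triple $(r,j,\alpha)$ it has the hinge loss
\[
\max\big\{0,\ q(x_{r,j},\pi_{r,j}(\alpha))-(1+1/k)\,q(x_{r,j-1},\alpha)\big\}.
\]
The regularizer is $\gamma(x)=\frac1n\sum_r\max\{0,q(x_{r,0},1)\}$. Each loss is at most $1$ on $\X$, so $F\le2$ there.

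Let $Z_{r,0}=1$ and $Z_{r,j}=\pi_{r,j}(Z_{r,j-1})$. At the point with blocks $x_{r,j}=c_{Z_{r,j}}$, the regularizer and all losses vanish. Indeed, for $\alpha=Z_{r,j-1}$ both values of $q$ are zero, and for other $\alpha$ we use $1+\frac1{8k}\le(1+\frac1k)(1-\frac1{8k})$. Thus $F^\star=0$, and we may take all $\beta_i=0$. Then $e_i=g_i\le1/n$ on $\X$, and $\cS_\epsilon\le1/\epsilon=S$.

\emph{Decoding.} Suppose $F(x)\le\epsilon=B/(300n)$. Let $L_r$ be the contribution of group $r$ to $nF(x)$. At least $0.9B$ groups have $L_r\le1/30$. Following the losses with $\alpha=Z_{r,j-1}$ gives, for each such group,
\[
q(x_{r,k},Z_{r,k})\le(1+1/k)^kL_r<0.1 .
\]
Distinct codewords are at normalized $\ell_1$ distance more than $0.4$. The codeword nearest to $x_{r,k}$ therefore identifies $Z_{r,k}$.

Choose all values $\pi_{r,j}(\alpha)$ independently and uniformly. Call the losses with a given $j$ a layer, and stream the layers in the order $k,k-1,\dots,1$. Consider a successful algorithm with $m$ bits of memory. We can fix its random bits so that its final state identifies $Z_{r,k}$ with probability at least $0.9\cdot\frac23=0.6$, on average over $r$.

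\emph{Round elimination.} Let $\Pi_t$ list the memory states after each layer during the first $t$ passes. It has at most $mkP$ bits. Each new state depends only on the previous state and one layer. Hence, given any prefix of the list, the layers are independent. Moreover, appending a state changes the conditional law only of the layer just read.

Let $\Delta_{r,t}$ be the expected total variation distance from uniform of the law of $Z_{r,t+1}$ given $\Pi_t$. Then $\Delta_{r,0}=0$. For $1\le t\le P$, let $\Pi_t'$ be the prefix that ends after layer $t+1$ of pass $t$. Let $\nu_r(\Pi_t',\alpha)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_{r,t+1}(\alpha)$ given $\Pi_t'$.

The pointer $Z_{r,t}$ depends only on layers $1,\dots,t$, and these are the layers read between $\Pi_t'$ and $\Pi_t$. So given $\Pi_t$ and $Z_{r,t}=\alpha$, the pointer $Z_{r,t+1}$ has the law of $\pi_{r,t+1}(\alpha)$ given $\Pi_t'$. None of the layers $1,\dots,t$ is read between $\Pi_{t-1}$ and $\Pi_t'$, so $Z_{r,t}$ has the same law given either of these two prefixes. By convexity of total variation,
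\[
\Delta_{r,t}\le\E\,\nu_r(\Pi_t',Z_{r,t})\le\Delta_{r,t-1}+\frac1N\sum_\alpha\E\,\nu_r(\Pi_t',\alpha).
\]

The $BN$ values $\pi_{r,t+1}(\alpha)$ are independent, so their mutual informations with $\Pi_t'$ sum to at most $mkP$. By the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{mkP/(BN)}$ on average over $r$. The average probability of identifying $Z_{r,k}$ thus satisfies
\[
0.6\le\frac1N+\frac1B\sum_r\Delta_{r,P}\le\frac12+P\sqrt{\frac{mkP}{BN}} .
\]
Therefore $m=\Omega(BN/P^4)$. Since $dS=\Theta(BNP^4\log N)$, this is the stated bound.
\end{proof}

\end{document}
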